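# Conformal Meta-Analysis by Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A meta-analysis should predict the true effect $u$ of a treatment in a new setting, but trials reveal their own effects only through noise. Kaul and Gordon [2024] brought conformal prediction to this task, so that no model of the effects has to be trusted. They take the trials as given, and their algorithms pay for noise in confidence or in width. We ask what noise must cost when the trials can be planned. With $N$ participants to divide among any number of trials, how narrow can an interval be, if it has to cover $u$ with probability $1-\alpha$ under every distribution of effects?

We measure width in excess of an oracle which knows that distribution. Up to logarithms, the optimal excess is $N^{-1/2}$ for trials of equal size, $N^{-2/3}$ for unequal sizes, and $N^{-6/7}$ if each trial has one interim analysis. With $r$ looks at each trial, the exponent is $1-1/(2^{r+1}-1)$. With unlimited looks, the optimal excess has order exactly $(\log N)^2/N$. Since even $N$ noise-free effects leave an excess of order $1/N$, a well-placed participant is worth almost as much as an infinitely large trial. The lower bounds hold at every normal distribution of effects.

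The upper bounds come from a new procedure, the *conformal relay*. It passes a conformal threshold from many cheap studies to a few precise ones while preserving its coverage exactly, even if the cheap studies are arbitrarily biased.

# 1 Introduction

Treatments work differently in different places. A clinic considering a drug needs the range of effects it might plausibly see, and the average over earlier trials does not supply this. Systematic reviews are therefore encouraged to report prediction intervals [Higgins et al., 2009]. The usual intervals assume that true effects are normally distributed. Kaul and Gordon [2024] proposed replacing that assumption with conformal prediction. Untrusted data supply a guess of each effect, and randomized trials calibrate the errors of the guess.

The obstacle is noise. Conformal prediction ranks past errors, and a trial of limited size does not reveal its error. Kaul and Gordon observe that their approach can work with few trials only when those trials are large, and they call for a finer statistical study of the problem. Both the number of trials and their precision are bought with the same resource, participants. This paper determines how that resource should be spent. The question arises whenever a family of experiments is planned together, as in prospective meta-analyses, multisite trials and online experimentation.

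## 1.1 Many Small Trials or Few Large Ones

Suppose $N$ participants are divided into $n$ trials of size $m$. Calibrating on $n$ trials widens the interval by about $1/n$. Protecting against their noise widens it by about $1/m$. The best compromise, $n\approx m\approx\sqrt N$, is worth only about $\sqrt N$ clean observations.

This compromise is wasteful in two ways. First, small trials can locate an endpoint of the interval roughly, leaving large trials to measure a small correction. Second, most trials have effects far from that endpoint, and this becomes evident long before they finish.

Both savings are known in Monte Carlo estimation (Section 3), but both appear incompatible with conformal prediction. Trials of different sizes are not exchangeable, and stopping a trial early biases its result. One could estimate the endpoint and add a safety margin, but this forfeits the gain. An error of size $\epsilon$ costs $\epsilon$ in width when it is covered by a margin. It costs only $\epsilon^2$ when the coverage averages out exactly, as it does in conformal prediction.

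## 1.2 Our Contributions

We first introduce the conformal relay (Theorem 1). It arranges studies in tiers and hands a threshold from each tier to the next, so that its coverage is a martingale. Only the top tier has to be trusted. Untrusted data thereby contribute to calibration itself, in addition to supplying the guess.

We then build designs from the relay (Theorem 2) and prove that their exponents cannot be improved (Theorem 3). Let
$$\beta_r=1-\frac1{2^{r+1}-1},\qquad \beta_\infty=1 .$$
Up to constant factors, the bounds on excess width are as follows.

| Design | Lower bound | Upper bound |
|---|---|---|
| Equal sizes | $(N\log N)^{-1/2}$ | $N^{-1/2}$ |
| Unequal sizes ($r=1$) | $N^{-2/3}$ | $(\log^2N/N)^{2/3}$ |
| One interim analysis ($r=2$) | $N^{-6/7}$ | $(\log^2N/N)^{6/7}$ |
| $r$ looks | $N^{-\beta_r}$ | $(\log^2N/N)^{\beta_r}$ |
| Unlimited looks | $\log^2N/N$ | $\log^2N/N$ |

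Thus every single trial size is polynomially suboptimal, and each additional interim analysis improves the exponent. Coverage holds at every $N$ and for every distribution of effects. Regularity is assumed only to bound the width.

# 2 Preliminaries

The task is a prospective version of the Predicting Effects task of Kaul and Gordon [2024].

**Predicting Effects on a Budget.** *The features and true effects $(X_i,U_i)$ of trials $i=1,2,\ldots$, and a future pair $(x,u)$, are i.i.d. from an unknown distribution. Participant $k$ of trial $i$ has outcome $U_i+\varepsilon_{ik}$, where the $\varepsilon_{ik}\sim N(0,1)$ are independent of everything else. A design repeatedly selects a trial, new or already started, and observes a further batch of its participants. Its choices may depend on earlier outcomes and independent randomness. It never enrolls more than $N$ participants in total, and it returns a band $C$. The design is valid if $\mathbb P(u\in C(x))\ge1-\alpha$ under every distribution.*

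## 2.1 Outcomes and Untrusted Data

A "participant" is one unit of information, such as a treated and control pair. After $k$ participants, the observed effect of a trial is $Y(k)\sim N(U,1/k)$. This is the usual sampling model with $V=1/k$. If outcome variances differ between trials, but are known and at most one, adding independent noise reduces the problem to the one above. Those variances may depend arbitrarily on the effects.

Untrusted data enter as a fixed function $\mu$, and we report $C(x)=\mu(x)+C$. We subtract $\mu(X_i)$ from all outcomes and make no further use of the features. From now on, $U_i$ and $u$ denote residual effects, and $G$ denotes both their distribution and its distribution function.

## 2.2 Looks and Excess Width

A design has *$r$ looks* if no trial receives more than $r$ batches. We write $r=\infty$ when there is no restriction. A design has *equal sizes* if it runs $n$ trials of size $m$, with $n$ and $m$ fixed in advance.

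Let $q_-$ and $q_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $G$. An oracle could report $[q_-,q_+]$, which is narrow when $\mu$ is accurate. Define
$$\operatorname{excess}(G)=\mathbb E|C|-(q_+-q_-).$$

**Definition 1** (Regularity). *$G$ is regular if it has finite variance and a bounded density $g$, which is positive and Lipschitz near $q_-$ and $q_+$.*

We write $M$ for an upper bound on $g$. Constants in $O(\cdot)$ may depend on $\alpha$, $G$, $M$ and the fixed value of $r$.

# 3 Related Work

**Conformal prediction of unobserved quantities**. Conformal prediction is developed in Vovk et al. [2005]. Einbinder et al. [2022] and Guille-Escuret and Ndiaye [2024] study when intervals for noisy labels also cover clean ones. Cohen et al. [2025] estimate the clean threshold by deconvolution, and Zheng et al. [2026] construct conformal sets for latent variables. Noma and Schwarzer [2026] treat prediction intervals in the normal random-effects model. Like Kaul and Gordon [2024], these works take the noise level as given. At a fixed Gaussian noise level, even estimating a quantile has logarithmic rates under finite smoothness [Dattner et al., 2011].

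**Nested simulation**. The closest technical precedents estimate a tail probability or quantile of a conditional mean to accuracy $\epsilon$. Equal allocation costs $\epsilon^{-3}$ samples under smoothness assumptions [Gordy and Juneja, 2010]. Broadie et al. [2011] concentrate samples near the threshold. Giles and Haji-Ali [2019] combine that idea with multilevel Monte Carlo, reaching $\epsilon^{-2}\log^2(1/\epsilon)$ for tail probabilities. Crépey et al. [2024] reach $\epsilon^{-2}\log^{5/2}(1/\epsilon)$ for quantiles.

Our geometric tiers, and stopping margins which grow faster than the standard error, are adapted from this literature. Its results are error bounds under regularity conditions, and do not give distribution-free coverage. Corollary 1 shows that the squared logarithm of Giles and Haji-Ali is necessary in our model.

**Sequential and multisite design**. Our schedule of $r$ looks is the grid used for batched bandits by Perchet et al. [2016]. For the median of an infinite-armed bandit, Wang et al. [2022] report sample complexities $\epsilon^{-3}$ offline and $\epsilon^{-5/2}$ online. In the model of Section 2 the exponent $5/2$ is not a barrier, as the multilevel estimators above already indicate. Hoshino [2026] allocates sites and participants for measuring heterogeneity.

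**Transferring quantiles**. Matching ranks across two measurements is an old device, used in equipercentile test equating and in survey estimation of medians [Kuk and Mak, 1989]. Correcting plentiful untrusted measurements with scarce trusted ones underlies prediction-powered inference [Angelopoulos et al., 2023]. The relay adds an exact finite-sample coverage identity, so the transfer can be repeated without accumulating safety margins.

**Lower bounds**. Lemma 8 combines the optimality of density level sets [Lei et al., 2013] with the Cauchy–Schwarz argument behind the constrained risk inequality of Brown and Low [1996].

# 4 The Conformal Relay

An *instrument* is any rule which assigns a number $W$ to a randomly drawn trial. It could use an observational database, a surrogate outcome, or some of the trial's participants. Its *reading* is $R=W+h\zeta$, where $h>0$ is specified with the instrument and $\zeta$ is a fresh standard normal.

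The relay has tiers $\ell=0,\ldots,L$, each with its own instrument and fresh trials. An instrument may be chosen using the results of earlier tiers. Tier 0 is ordinary conformal prediction: $T_0$ is the $\tau$-th smallest of $n_0$ readings. Each trial in a later tier $\ell$ is measured by instruments $\ell-1$ and $\ell$. This gives a pair
$$B=\mathbf 1(R^{\ell-1}\le T_{\ell-1}),\qquad W=W^\ell .$$
Algorithm 1, run with sample size $n_\ell$, turns such pairs into the next threshold $T_\ell$. If a threshold is infinite, all later thresholds are set equal to it.

**Theorem 1** (Conformal Relay). *Suppose the last instrument is $W^L=U+N(0,v)$, with noise independent of $U$. Let $\xi$ be an independent standard normal. For every distribution of effects and every choice of the other instruments,*
$$\mathbb P\Big(u\le T_L+\xi\sqrt{v+h_L^2}\Big)=\frac{\tau}{n_0+1}.$$

```python
def relay(draw, n, h):
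    # draw() runs a fresh trial and returns (B, W)
    B, W = map(array, zip(*[draw() for _ in range(n)]))
    R = concatenate(([-inf], sort(W + h*randn(n)), [inf]))
    lo, hi = R[B.sum()], R[B.sum() + 1]
    a_max = 2*norm.cdf((hi - lo)/(2*h)) - 1
    while True:  # choose an end of the gap
        b, w = draw()
        if rand()*a_max < norm.cdf((hi - w)/h) - norm.cdf((lo - w)/h):
            return hi if b else lo
```

Algorithm 1: One step of the relay.

## 4.1 Handing Off Coverage

Consider one step, applied to i.i.d. pairs $(B_i,W_i)$. Let $\theta=\mathbb EB$, and let $F$ be the distribution function of $R$, which is continuous and strictly increasing.

Among $n$ trials, $K=\sum_iB_i$ fall below the old threshold. A new threshold has the same count if it lies in the *gap*
$$I=(R_{(K)},R_{(K+1)}),\qquad R_{(0)}=-\infty,\quad R_{(n+1)}=\infty .$$
To choose an end of the gap, put $a(w)=\mathbb P_\zeta(w+h\zeta\in I)$. Draw further *tie-breaking* trials, accepting each with probability $a(W)/\sup a$. Since $a>0$, one is eventually accepted. With $B^*$ its bit, the output is $T=R_{(K+B^*)}$. Dividing by $\sup a$ keeps acceptance likely even when the gap is tiny.

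**Lemma 1** (Exact Handoff). *$\mathbb EF(T)=\theta$.*

*Proof.* Let $(B_0,R_0)$ be an independent copy of $(B,R)$. Exactly $K+B_0$ of the $n+1$ readings have rank at most $K+B_0$, and this count is symmetric in the trials. By exchangeability,
$$\mathbb P(R_0<R_{(K+B_0)})=\frac{\mathbb E(K+B_0)}{n+1}=\theta .$$
Now condition on the first $n$ trials. The accepted bit satisfies
$$\mathbb P(B^*=1)=\frac{\mathbb E[B\,a(W)]}{\mathbb E\,a(W)}=\frac{\mathbb P(B_0=1,\ R_0\in I)}{\mathbb P(R_0\in I)} .$$
So the conditional mean of $F(T)$ is $F(R_{(K)})+\mathbb P(B_0=1,R_0\in I)$. This is also the conditional probability that $R_0<R_{(K+B_0)}$. □

Let $F_\ell$ be the distribution function of the $\ell$-th reading of a fresh trial, given the chosen instrument, and put $\theta_\ell=F_\ell(T_\ell)$. Given the earlier tiers, the bit in tier $\ell$ has mean $\theta_{\ell-1}$. Lemma 1 therefore shows, for arbitrary instruments, that
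$$\theta_0,\ldots,\theta_L\ \text{ is a martingale, with }\ \theta_0\sim\operatorname{Beta}(\tau,n_0+1-\tau).\tag{1}$$
In Theorem 1, $u-\xi\sqrt{v+h_L^2}$ has distribution function $F_L$. The probability in question is thus $\mathbb E\theta_L=\tau/(n_0+1)$, which proves the theorem.

## 4.2 Precision of a Handoff

A handoff adds little randomness when the two instruments usually agree. Let $d(t)=\mathbb P(B\ne\mathbf 1(R\le t))$.

**Lemma 2** (Pay For Disagreement). *Let $z=|F(t)-\theta|>0$. If $F(t)>\theta$, then $\mathbb P(R_{(K+1)}>t)\le e^{-nz^2/(2d(t))}$. If $F(t)<\theta$, the same bound holds for $\mathbb P(R_{(K)}\le t)$. Moreover, for every $c\in\mathbb R$,*
$$\mathbb E(F(T)-\theta)^2\le\frac{16\,d(c)}n+\frac{64}{n^2}.$$

*Proof.* Suppose $F(t)>\theta$. The variables $\mathbf 1(R_i\le t)-B_i$ equal $\pm1$ with probabilities $p_\pm$, where $p_+-p_-=z$ and $p_++p_-=d(t)$. If $R_{(K+1)}>t$, their sum is at most zero. The optimized Chernoff bound for this event is
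$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^n\le e^{-nz^2/(2d(t))}.$$
The other case is symmetric.

Since $|F(c)-\theta|\le d(c)$, we have $d(t)\le d(c)+|F(t)-F(c)|\le2d(c)+z$. Hence
$$\mathbb P(|F(T)-\theta|>z)\le2e^{-nz^2/(8d(c))}+2e^{-nz/4}.$$
Integrate against $2z\,dz$. □

# 5 Conformal Meta-Analysis Designs

This section proves the upper bounds.

**Theorem 2** (Predicting Effects on a Budget). *Fix $\alpha\in(0,1)$ and $r\in\{1,2,\ldots,\infty\}$. If $r=\infty$, also fix $M>0$. Let $\Delta=(\log^2N/N)^{\beta_r}$. For every $N$ there is a valid design with $r$ looks. At each regular $G$ (with $g\le M$ if $r=\infty$), these designs satisfy, as $N\to\infty$:*

1. *The excess width is at most $O(\Delta)$.*
2. *The coverage is at most $1-\alpha+O(\Delta)$.*
3. *The endpoints are $q_\pm+O_{\mathbb P}(\sqrt\Delta)$.*

*For $r=1$, all trial sizes can be fixed in advance. There is also a valid equal-size design with these properties for $\Delta=N^{-1/2}$.*

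The bound $M$ only tunes the design. A wrong value does not affect validity. Throughout, put
$$\lambda=(\log N)^{3/4},\qquad \gamma_r=\frac1{2-2^{1-r}},\qquad\text{so that}\quad \frac1{\beta_r}=\frac12+\gamma_r .$$

## 5.1 Stopping Trials Early

Our instruments are monitoring plans. A plan has a maximum size $m$, a resolution $h=m^{-1/2}$ and a center $c$. At each scheduled size $k$, it stops if $|Y(k)-c|$ exceeds a margin. It always stops at its final look, of size $m$. It reports the last observed effect as $W$, and its reading is $R=W+h\zeta$. For $Q\in\{W,R\}$, define
$$\operatorname{err}_Q(t)=\mathbb P\big(\mathbf 1(Q\le t)\ne\mathbf 1(U\le t)\big).$$

The *cautious plan* with $r<\infty$ looks has sizes $k_j=\lceil m^{2\gamma_r(1-2^{-j})}\rceil$ for $j=1,\ldots,r$, and margins $3\lambda/\sqrt{k_j}$. Near its center, it behaves like a completed trial.

**Lemma 3** (Cautious Plan). *Let $\delta=re^{-\lambda^2/2}$ and $|t-c|\le\lambda h$. For every $G$, with $\xi$ an independent standard normal,*
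$$\big|\mathbb P(R\le t)-\mathbb P(U\le t+\sqrt2h\xi)\big|\le\delta .\tag{2}$$
*If $g\le M$, then $\operatorname{err}_Q(t)\le3Mh+\delta$, and the expected size is at most $(2+12Mr\lambda)m^{\gamma_r}$.*

*Proof.* Outside an event of probability $\delta$, we have $|\zeta|\le\lambda$ and $|Y(k_j)-Y(m)|\le\lambda/\sqrt{k_j}$ for all $j<r$. If the plan then stops early, the four numbers $W$, $R$, $Y(m)$ and $Y(m)+h\zeta$ lie on the same side of $c$, at distance more than $\lambda h$. So comparing $W$ or $R$ with $t$ gives the same answer as comparing $Y(m)$ or $Y(m)+h\zeta$, respectively. The last of these is $U+N(0,2h^2)$, which gives (2).

Independent noise $E$ moves $U$ across $t$ with probability at most $2M\,\mathbb E|E|$. This gives the error bound.

Each $Y(k)$ has density at most $M$. The expected size is therefore at most $k_1+\sum_{j<r}6M\lambda\,k_{j+1}/\sqrt{k_j}$. Both $k_1$ and every $k_{j+1}/\sqrt{k_j}$ are at most $2m^{\gamma_r}$. □

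The factor $\lambda$ is too expensive to pay in every tier if we want the sharp rate. Since the relay tolerates biased instruments, lower tiers can stop sooner. For $m$ a power of four, the *bold plan* looks at sizes $4^{-j}m$ for $j=\log_4m,\ldots,1,0$, with margins $3^jh$.

**Lemma 4** (Bold Plan). *If $g\le M$, the expected size is at most $1+24M\sqrt m$. For $A\ge1$ and $|t-c|\le Ah$, $\operatorname{err}_Q(t)$ is at most an absolute constant times $MhA^{2/3}$.*

*Proof.* The expected size is at most $1+\sum_{j\ge1}4^{1-j}m\cdot2M3^jh=1+24M\sqrt m$.

Write $Y(4^{-j}m)=U+2^jhZ_j$ and $S_j=|Z_j|+|\zeta|$. Each $Z_j$ is standard normal, and $S_j$ is independent of $U$. Suppose the plan stops at index $j$ and errs at $t$. Then $|U-t|\le2^jhS_j$, and so
$$|W-c|\le|W-U|+|U-t|+|t-c|\le2^{j+1}hS_j+Ah.$$
If $3^j>2A$, the stopping condition $|W-c|>3^jh$ forces $S_j>(3/2)^j/4$. Integrating over $U$ first,
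$$\operatorname{err}_Q(t)\le2Mh\Big(\sum_{3^j\le2A}2^j\,\mathbb ES_j+\sum_j2^j\,\mathbb E\big[S_j\mathbf 1(S_j>(3/2)^j/4)\big]\Big).$$
The first sum is at most a constant times $A^{\log_32}\le A^{2/3}$. The second is at most $16\sum_j(8/9)^j\,\mathbb ES_j^3$, which is bounded. □

## 5.2 The Design and Its Validity

We construct an upper limit $T$ at level $p=1-\alpha/2$, using at most $N/2$ participants. An independent run on negated outcomes gives $T'$. We report $C=[-T',T]$, which is empty if the endpoints cross.

**Tiers.** Let $m_0$ be the least power of four that is at least $\log N$. Put $m_\ell=4^\ell m_0$ and $h_\ell=m_\ell^{-1/2}$. Let $L$ be the largest index with
$$m_L^{1/\beta_r}\le\kappa N/\log^2N,$$
where $\kappa=1$ for finite $r$, and $\kappa=1/(64(1+24M))$ for $r=\infty$. Thus $1/m_L=O(\Delta)$ and $L\le\log N$. Set $n_0=m_L$. For $\ell\ge1$, the sample size and the allowance of tie-breaking trials are
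$$n_\ell=\lceil m_Lh_\ell\log N\rceil,\qquad n'_\ell=\lceil(\log N)^{9/8}/h_\ell\rceil .$$
These choices ensure
$$n_\ell h_\ell\ge\log N,\qquad\sum_{\ell=1}^L\frac{h_\ell}{n_\ell}\le\frac1{m_L}.\tag{3}$$

**Instruments.** Instrument 0 is a completed trial of size $m_0$. Instrument $\ell\ge1$ is a plan with maximum size $m_\ell$ and center $T_{\ell-1}$. For finite $r$, every plan is cautious with $r$ looks. For $r=\infty$, the plans are bold, except that the top plan is cautious with $\lceil\log_2\log N\rceil$ looks. With $\delta$ from Lemma 3 for the top plan, set
$$\tau=\lceil(p+\delta)(n_0+1)\rceil+2.$$
Note that $\delta$ decays faster than every power of $N$.

**Enrollment.** Trials in tiers 0 and 1 are enrolled to their maximum size in one batch. A trial in a later tier continues until both of its plans have stopped. For $r=\infty$, participants are enrolled one at a time.

For finite $r$, batches follow the schedule of plan $\ell$. Its $j$-th size is between one and four times the $j$-th size of plan $\ell-1$. Thus $r$ batches suffice for both plans. In every case, the trial's size is at most the size used by plan $\ell$ plus four times the size used by plan $\ell-1$.

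**Output.** The run *aborts* if any of the following occurs:

- The next batch would bring enrollment above $N/2$.
- A tier exhausts its tie-breaking allowance.
- A threshold is infinite.
- $|T_L-T_{L-1}|>\lambda h_L$.

Let $\widetilde T=\infty$ after an abort. Otherwise let $\widetilde T=T_L+\sqrt2h_L\xi$, with $\xi$ a fresh standard normal. With $R_{\max}$ the largest reading of tier 0, return
$$T=\min(\widetilde T,R_{\max}).$$

For finitely many small $N$, it may happen that there is no $L\ge2$, that $\tau>n_0$, or that tier 0 exceeds the budget. These conditions do not involve $G$, and in these cases we return $C=\mathbb R$.

The equal-size design uses tier 0 alone. It has $L=0$, $m_0=n_0=\lfloor\sqrt{N/2}\rfloor$, $\delta=0$ and no aborts, and it returns $\mathbb R$ if $\tau>n_0$.

In the analysis, $T_\ell$ and $\theta_\ell$ refer to the relay continued past any abort, so (1) holds.

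**Lemma 5** (Validity). *For every $G$, $\mathbb P(u\le T)\ge p$.*

*Proof.* Condition on everything except $u$ and $\xi$. Without an abort, (2) shows that $u\le\widetilde T$ with probability at least $\theta_L-\delta$. After an abort, the probability is one. By (1),
$$\mathbb P(u\le\widetilde T)\ge\frac{\tau}{n_0+1}-\delta\ge p+\frac2{n_0+1}.$$
A tier-0 reading of the future trial exceeds $R_{\max}$ with probability $1/(n_0+1)$. Given $u$ and $R_{\max}$, it exceeds $u$ with probability $1/2$. Hence $\mathbb P(u>R_{\max})\le2/(n_0+1)$, and the claim follows. □

A union bound over the two endpoints shows that the design is valid.

## 5.3 Width

From here on, $G$ is regular and $N$ is large. We first check that the budget rarely binds.

**Lemma 6** (Staying On Budget). *Count the participants in tier 0 and in at most the first $n_\ell+n'_\ell$ trials of each later tier. The total exceeds $N/2$ with probability $O(N^{-4})$.*

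*Proof.* Lemmas 3 and 4 hold for every center. They therefore bound each trial's expected size given all earlier trials. We sum these bounds.

Tiers 0 and 1 contribute $O(m_L\log^{3/2}N)=o(N)$. For finite $r$, we have $\gamma_r>1/2$, and the other tiers contribute geometric sums:
$$\sum_\ell(n_\ell+n'_\ell)\,O(\lambda m_\ell^{\gamma_r})=O\big(m_L^{1/\beta_r}\log^{15/8}N\big)=o(N).$$

For $r=\infty$, the first $n_\ell$ trials of tiers $2,\ldots,L-1$ contribute at most
$$\sum_\ell n_\ell\cdot2(1+24M)\sqrt{m_\ell}\le4(1+24M)\,m_L\log^2N\le N/16 .$$
Here a trial's size is the larger of the sizes used by its two plans. The tie-breaking trials of these tiers contribute $O(m_L\log^{9/8}N)=o(N)$. The top plan has exponent $\gamma\le1/2+1/\log N$, so $m_L^\gamma\le e\sqrt{m_L}$. Its tier contributes $O(m_L\log^{15/8}N\,\log\log N)=o(N)$.

In all cases the bounds sum to at most $N/8$. Each trial's size $S$ is at most $m_L$, so $e^{S/m_L}\le1+(e-1)S/m_L$. Iterated conditioning and Markov's inequality bound the probability by
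$$\exp\Big(\frac{(e-1)N/8-N/2}{m_L}\Big)\le e^{-(\log N)^2/4}.\qquad\square$$

For $r=1$ the $o(N)$ bound is deterministic, so all the trials can be run in advance.

Write $q=q_+$. Choose $\rho\in(0,(q_+-q_-)/2)$ and $g_0>0$ such that $g$ is Lipschitz and at least $g_0$ within distance $\rho$ of both quantiles. For a constant $A\ge1$, let $\mathcal H_\ell$ be the event that $|T_0-q|\le\rho/4$ and, for each $1\le j\le\ell$, the gap of tier $j$ lies in $[T_{j-1}-Ah_j,\ T_{j-1}+Ah_j]$.

**Lemma 7** (Tracking). *For a large enough constant $A$, with probability $1-O(N^{-4})$, the event $\mathcal H_L$ holds and no tier exhausts its tie-breaking allowance. Also, $\mathbb E(\theta_L-p)^2=O(1/m_L)$.*

*Proof.* We have $\sup|F_0-G|\le3Mh_0\to0$ and $\tau/n_0\to p$. Since $n_0$ grows polynomially in $N$, Hoeffding's inequality gives $\mathbb P(\mathcal H_0^c)=O(N^{-5})$.

By Lemmas 3 and 4, there is a $D$ depending only on $M$ such that, for any fixed $A\ge1$ and large $N$, every instrument satisfies
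$$\operatorname{err}_Q(t)\le DhA^{2/3}\quad\text{whenever }|t-c|\le Ah.\tag{4}$$
Instrument 0 has no center and satisfies this at every $t$. Choose $A$ so that $3DA^{2/3}\le g_0A/2$ and $A\ge80M/g_0^2$.

Condition on tiers $0,\ldots,\ell-1$, and suppose $\mathcal H_{\ell-1}$ holds. Abbreviate $c=T_{\ell-1}$ and $h=h_\ell$. Since $A\sum_{j\ge1}h_j\le Ah_0\le\rho/4$, the window $[c-Ah,c+Ah]$ lies within $\rho/2$ of $q$. Applying (4) to the previous instrument gives
$$\mathbb P(B\ne\mathbf 1(U\le c))\le2DhA^{2/3}.$$
Combining this with (4) for the current instrument,
$$F_\ell(c+Ah)-\theta_{\ell-1}\ge\tfrac12g_0Ah,\qquad\theta_{\ell-1}-F_\ell(c-Ah)\ge\tfrac12g_0Ah .$$
Likewise, $d(t)\le MAh+g_0Ah/2\le2MAh$ throughout the window. By Lemma 2 and (3), the gap leaves the window with probability at most
$$2\exp\Big(-\frac{n_\ell h\,g_0^2A}{16M}\Big)\le2N^{-5}.$$

Suppose the gap $I$ lies in the window. By (4) for $W$, a fresh trial has $|W-c|\le Ah$ with probability at least $g_0Ah$. For such $W$,
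$$a(W)\ge\frac{|I|\,e^{-2A^2}}{h\sqrt{2\pi}},\qquad\text{while}\qquad\sup a\le\frac{|I|}{h\sqrt{2\pi}}.$$
Each tie-breaking trial is therefore accepted with probability at least $e^{-2A^2}g_0Ah$. Since $n'_\ell h\ge(\log N)^{9/8}$, all $n'_\ell$ are rejected with probability $O(N^{-5})$. Summing over tiers proves the first claim.

On $\mathcal H_{\ell-1}$, Lemma 2 bounds the conditional variance of $\theta_\ell-\theta_{\ell-1}$ by $O(h_\ell/n_\ell+n_\ell^{-2})=O(h_\ell/n_\ell)$. Off that event, the variance is at most one. Also $\mathbb E(\theta_0-p)^2=O(1/n_0)$. Martingale increments are orthogonal, so (3) proves the second claim. □

*Proof of Theorem 2.* Let $\mathcal G$ be the event that $\mathcal H_L$ holds, the run does not abort, $\sqrt2h_L|\xi|\le\rho/4$, and $R_{\max}>q+3\rho/4$. The last two conditions fail with superpolynomially small probability, because $h_L$ is polynomially small and $1-G(q+3\rho/4)\ge g_0\rho/4$. Since $A\le\lambda$ for large $N$, Lemmas 6 and 7 give $\mathbb P(\mathcal G^c)=O(N^{-4})$.

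On $\mathcal G$ we have $T=\widetilde T$ and $|T-q|\le\rho$. By (4),
$$g_0|T-q|\le|G(T)-p|\le|\theta_L-p|+O\big(h_L(1+|\xi|)\big).$$
Lemma 7 then gives
$$\mathbb E[(T-q)^2\mathbf 1_{\mathcal G}]=O(1/m_L),\tag{5}$$
which proves the claim about the endpoints.

The mean error is much smaller than this typical error, because the handoffs are exact:
$$\begin{aligned}
\mathbb E[G(T)\mathbf 1_{\mathcal G}]&\le\mathbb E[G(\widetilde T)\mathbf 1(\text{no abort})]\\
&\le\mathbb E\theta_L+\delta&&\text{(by (2))}\\
&=p+O(1/m_L)&&\text{(by (1))}.
\end{aligned}$$
Together with the same bound for $T'$, this proves the claim about coverage. Since $g$ is Lipschitz near $q$, on $\mathcal G$ we have
$$g(q)(T-q)=G(T)-p+O((T-q)^2).$$
With (5), it follows that $\mathbb E[(T-q)\mathbf 1_{\mathcal G}]\le O(1/m_L)$.

When the good events of both runs hold, $|C|=T+T'$ and both terms are bounded. This event contributes at most $q_+-q_-+O(1/m_L)$ to $\mathbb E|C|$. Otherwise $|C|\le|R_{\max}|+|R'_{\max}|$, whose second moment is $O(N)$. By Cauchy–Schwarz, the remaining contribution is $O(N^{-3/2})$.

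The same argument with $L=0$ and $m_L\asymp\sqrt N$ covers the equal-size design. □

# 6 Lower Bounds

The rates above are necessary at the very distributions assumed by classical meta-analysis.

**Theorem 3** (The Price of Noise). *Fix $\alpha\in(0,1)$, $\nu>0$ and $G_0=N(0,\nu)$. For all large $N$, every valid design satisfies*
$$\operatorname{excess}(G_0)\ge c_*\cdot\begin{cases}\log^2N/N&\text{always},\\ N^{-\beta_r}&\text{if it has }r<\infty\text{ looks},\\ (N\log N)^{-1/2}&\text{if it has equal sizes}.\end{cases}$$
*Here $c_*>0$ depends only on $\alpha$, $\nu$ and $r$. The bounds also hold for designs which return arbitrary Borel sets, with $|C|$ their Lebesgue measure.*

## 6.1 From Validity to Testing

Let $g$ be the density of $G_0$, and let $C^*=[-q,q]$ be its oracle interval. We move a little mass out of $C^*$ in a way the design cannot detect. For a function $s$ with $|s|\le1/2$ and $\int sg=0$, let $G_1$ have density $(1+s)g$, and put
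$$\epsilon=G_0(C^*)-G_1(C^*).$$
Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under the two distributions. Let $\Lambda$ be the likelihood ratio of the design's whole transcript.

**Lemma 8** (Undetected Mass Costs Width). *There is a constant $c_0>0$, depending only on $\alpha$ and $\nu$, such that every valid design has $\operatorname{excess}(G_0)\ge c_0\epsilon^2/\mathbb E_0\Lambda^2$ whenever $\epsilon>0$.*

*Proof.* Since $C^*=\{g\ge g(q)\}$, every set $C$ satisfies
$$|C|-|C^*|-\frac{G_0(C)-G_0(C^*)}{g(q)}=\int_{C\triangle C^*}\Big|1-\frac g{g(q)}\Big|.$$
Let $z=G_0(C\setminus C^*)$. The set $\{q<|u|\le q+z/(4g(q))\}$ has mass at most $z/2$. The rest of $C\setminus C^*$ therefore has length at least $z/(2g(q))$. On it, the integrand is at least $1-e^{-qz/(4\nu g(q))}$. So the integral is at least a constant times $z^2$. Validity at $G_0$ now shows that the excess is at least a constant times $\mathbb E_0z^2$.

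Validity at $G_1$ gives
$$1-\alpha\le\mathbb E_1G_1(C)\le1-\alpha-\epsilon+\tfrac32\mathbb E_1z.$$
Finally, $(\mathbb E_1z)^2\le\mathbb E_0\Lambda^2\cdot\mathbb E_0z^2$. □

Under $G_0$, the posterior of a trial's effect after $k$ participants is $N(y_k,\sigma_k^2)$, where $\sigma_k^{-2}=k+1/\nu$ and $y_0=0$. Put
$$s_k(y)=\mathbb E\,s(y+\sigma_kZ),\qquad Z\sim N(0,1).$$
The likelihood ratio of the trial's outcomes is $1+s_k(y_k)$. The design's choices depend only on what it has observed, so $\Lambda$ is the product of these factors over the trials. The next lemma reduces an adaptive design to a single trial.

**Lemma 9** (Information Per Participant). *Suppose that every deterministic rule for running one trial, with at most $r$ batches and total size $S\le N$, satisfies*
$$\mathbb E_0\,s_S(y_S)^2\le\frac{\mathbb E_0S}{8N}.\tag{6}$$
*Then every design with $r$ looks has $\mathbb E_0\Lambda^2\le e$.*

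*Proof.* We may take $r\le N$. Define $\Psi_0(k,y)=(1+s_k(y))^2$ and
$$\Psi_j(k,y)=\max\Big\{\Psi_0(k,y),\ \max_{k<k'\le N}e^{-(k'-k)/N}\,\mathbb E_0[\Psi_{j-1}(k',y_{k'})\mid y_k=y]\Big\}.$$
The maximizing choices define a rule with at most $r$ batches, for which
$$\Psi_r(0,0)=\mathbb E_0\big[(1+s_S(y_S))^2e^{-S/N}\big]\le1+\mathbb E_0s_S(y_S)^2-\frac{\mathbb E_0S}{8N}\le1.$$
Here we used $e^{-t}\le1-t/2$ on $[0,1]$, $(1+s_S)^2\ge1/4$, and $\mathbb E_0s_S(y_S)=0$. Since $\Psi_r(0,0)\ge\Psi_0(0,0)=1$, equality holds.

Now run any design. Give each trial the value $\Psi_j(k,y_k)$, where $k$ is its current size and $j$ is its number of unused looks. Unstarted trials have value one. Multiply all the values together, and multiply by $e^{-1/N}$ for each enrolled participant.

Given the transcript, the effects are independent with their individual posteriors. By the definition of $\Psi_j$, the product is therefore a supermartingale. It starts at one, and after at most $N$ steps it ends at a value of at least $\Lambda^2/e$. □

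In the next two subsections, $\eta>0$ is a sufficiently small constant.

## 6.2 Unlimited Looks

The logarithm arises because mass can be moved across $q$ at many scales at once, while each participant is informative about essentially one scale. Let $w=N^{-1/4}$ and
$$\psi(u)=\frac{u-q}{(u-q)^2+w^2}=\int_0^\infty e^{-w\omega}\sin(\omega(u-q))\,d\omega,\qquad s=\frac\eta{\sqrt N}\Big(\psi-\int\psi g\Big).$$
Then $|s|\le\eta N^{-1/4}$. Gaussian smoothing multiplies frequency $\omega$ by $e^{-\sigma_k^2\omega^2/2}$, so
$$\sup_y|s_k'(y)|\le\frac\eta{\sqrt N}\int_0^\infty\omega e^{-\sigma_k^2\omega^2/2}\,d\omega=\frac{\eta}{\sqrt N\,\sigma_k^2}.$$
Given the first $k-1$ outcomes, $y_k$ has variance
$$\sigma_{k-1}^2-\sigma_k^2=\sigma_{k-1}^2\sigma_k^2\le(1+\nu)\sigma_k^4.$$
Each increment of the martingale $s_k(y_k)$ thus has conditional variance at most $(1+\nu)\eta^2/N$. Optional stopping gives (6) for small $\eta$.

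Since $\psi$ is odd about $q$ and $g$ is smooth and integrable, $\int\psi g=O(1)$. On the other hand,
$$\int_{C^*}\psi g=-\int_0^{2q}\frac{t\,g(q-t)}{t^2+w^2}\,dt=-g(q)\log(1/w)+O(1).$$
Hence $\epsilon\asymp\log N/\sqrt N$. Lemmas 8 and 9 prove the first bound of Theorem 3.

The same pair of distributions gives a lower bound for estimation.

**Corollary 1** (Estimating a Tail Probability). *For large $N$, there are two distributions, with densities bounded and Lipschitz uniformly in $N$, such that the following holds. Under one of them, any given design with budget $N$ misestimates $G(q)$ by at least a constant times $\log N/\sqrt N$, with probability at least $1/6$.*

*Proof.* We have $|s'|\le\eta$ and $G_0(q)-G_1(q)=\epsilon+O(N^{-1/2})$. The total variation distance between the transcripts is at most $\frac12\sqrt{e-1}<\frac23$. Apply Le Cam's two-point argument. □

## 6.3 Finitely Many Looks

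Abbreviate $\gamma=\gamma_r\le1$. Let $w=N^{-1/(1+2\gamma)}$ and
$$s(u)=\eta\,\operatorname{sign}(u-q)\,\mathbf 1(|u-q|\le w)\,\frac{g(q)}{g(u)}.$$
For large $N$, we have $|s|\le2\eta$, $\int sg=0$ and $\epsilon=\eta g(q)w$.

For $k\ge1$, the ratio of the $N(y,\sigma_k^2)$ density to $g$ has derivative $O(k)$ on $[q-w,q+w]$, uniformly in $y$. Cancellation between the two halves of this window gives
$$|s_k(y)|=O\big(\eta\min(1,w^2k)\big)=O\big(\eta(w^2k)^\gamma\big).$$
Fix a rule for one trial, and let $\mathbb E_u$ denote expectation given $U=u$. Since $s_S(y_S)$ is the posterior mean of $s(U)$,
$$\mathbb E_0s_S(y_S)^2=\mathbb E_0[s(U)s_S(y_S)]\le O(\eta^2w^{1+2\gamma})\sup_{|u-q|\le w}\mathbb E_uS^\gamma .\tag{7}$$

It remains to show that a few looks cannot concentrate enrollment on effects near $q$. We may assume the rule starts the trial. Let $1\le S_1\le\cdots\le S_r=S$ be its cumulative sizes, repeating the last size after stopping, and put $S_0=1$.

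The first $j-1$ batches determine $S_j$. Their likelihood ratio under $U=u$, relative to $G_0$, is the posterior density at $u$ divided by $g(u)$. For $|u-q|\le w$, this is $O(\sqrt{S_{j-1}})$. Hence
$$\mathbb E_u\big[S_j/\sqrt{S_{j-1}}\big]=O(\mathbb E_0S_j)=O(\mathbb E_0S).$$
Next, telescoping gives
$$S=\prod_{j=1}^r\big(S_j/\sqrt{S_{j-1}}\big)^{2^{j-r}},$$
and the exponents sum to $1/\gamma$. Thus $S^\gamma\le\sum_jS_j/\sqrt{S_{j-1}}$, and $\mathbb E_uS^\gamma=O(\mathbb E_0S)$.

Since $w^{1+2\gamma}=1/N$, (7) implies (6) for small $\eta$. By Lemmas 8 and 9, the excess is at least a constant times $w^2=N^{-\beta_r}$.

## 6.4 Equal Sizes

With $n$ trials of size $m$, independence gives $\mathbb E_0\Lambda^2\le\exp(n\sup_ys_m(y)^2)$. We use two perturbations.

First take $s=(1-\alpha-\mathbf 1_{C^*})/(2\sqrt n)$. Then $\mathbb E_0\Lambda^2\le e$ and $\epsilon=\alpha(1-\alpha)/(2\sqrt n)$. The excess is at least a constant times $1/n\ge m/N$. This argument also applies to $n$ noise-free effects, which justifies the $1/N$ benchmark in the abstract.

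Second, let $\omega$ be the least number at least $\sqrt{\log N}/\sigma_m$ with $\sin(\omega q)=1$. Take
$$s(u)=\tfrac14\big(e^{-\nu\omega^2/2}-\cos\omega u\big).$$
Then $|s_m|\le\frac12e^{-\sigma_m^2\omega^2/2}\le\frac12N^{-1/2}$, so again $\mathbb E_0\Lambda^2\le e$. Integration by parts gives $\epsilon=g(q)/(2\omega)+O(\omega^{-2})$. Since $\omega^2=O(m\log N)$, the excess is at least a constant times $1/(m\log N)$.

The larger of $m/N$ and $1/(m\log N)$ is at least $(N\log N)^{-1/2}$. This completes the proof of Theorem 3. □

# 7 Conclusion

The cost of noise in conformal meta-analysis depends chiefly on how the trials are sized. With one trial size, $N$ participants calibrate an interval about as well as $\sqrt N$ clean effects. With tiers and interim analyses, they do as well as $N/\log^2N$ clean effects, and no valid design does better. The relay makes this possible without assumptions on the distribution of effects.

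The results have limits. They are prospective: all tiers sample the same population of trials, and the analyst controls enrollment. They do not apply to published trials whose sizes were chosen for unknown reasons. The designs assume Gaussian outcomes with known variance, and their intervals are randomized. The width bounds are asymptotic, with constants we have neither optimized nor tested empirically. For equal sizes and for finitely many looks, logarithmic gaps remain between the upper and lower bounds.
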